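\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\RN}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf
A Short Proof of Local Exponential Stability for\\ Angle-Constrained Formations of Circular Robots
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In this letter, we revisit the gradient control law of Chan, Jayawardhana, and Garcia de Marina for disk-shaped robots of equal radius in the plane.
We give a short, self-contained proof of their theorem that the angle errors are locally exponentially stable at a minimally and infinitesimally rigid target.
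The proof rests on one observation: on an explicit sub-level set of the potential, the squared smallest singular value of the rigidity matrix, minus a multiple of the square root of the potential, never decreases.
As a result, the argument needs neither an autonomous error system nor a neighborhood in which the robots are trapped.
All constants are explicit, and we evaluate them for a rectangle of four robots.
\end{abstract}

\section{INTRODUCTION} \label{sec:Introduction}
Formation control asks a team of robots to reach a prescribed shape while each member senses only its neighbors \cite{Oh2015}.
Chan, Jayawardhana, and Garcia de Marina \cite{Chan2020} considered robots that are disks of equal radius, each measuring the angles subtended by its neighbors.
Their main theorem states that a gradient law built from these angles makes the angle errors locally exponentially stable, provided the target is minimally and infinitesimally rigid.

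In results of this kind, the error decays as long as the rigidity matrix stays away from rank deficiency, and the real work is to show that it does.
Several approaches are available.
Early work on distance-based control used center manifold theory \cite{Krick2009}.
A second approach shows that the errors obey an autonomous equation near the target \cite{Mou2016}, and then minimizes an eigenvalue over a compact sub-level set \cite{Sun2016}.
The proof in \cite{Chan2020} is of this type; it asserts the autonomy and refers to \cite{Sun2016} for its quadratic estimates.
A third approach establishes a gradient inequality on a whole sub-level set, assuming that every realization of the desired distances is infinitesimally rigid \cite{Suttner2018}.
Recently, Theran, Zelazo, Dewar, and Schulze \cite{Theran2026} combined a Lyapunov estimate on the manifold of edge lengths with a trapping lemma.
Their method also handles redundant edges and directed sensing, which we do not consider.

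Closest to our argument is work on nonlinear least squares that descends from Polyak \cite{Polyak1963} and {\L}ojasiewicz \cite{Lojasiewicz1963}.
There, one fixes a ball on which the Jacobian is uniformly surjective and shows that the trajectory is too short to leave it; see \cite{Oymak2018} for gradient descent and \cite{Song2021} for the gradient flow.
In \cite{Arbel2023}, the smallest singular value is followed along a Gauss--Newton flow up to a stopping time.

These arguments first select a region in which the problem is nondegenerate, and then keep the solution inside it.
We replace both steps by a single differential inequality, using the fact that the distance rigidity matrix is \emph{linear} in the positions.
With $\sigma$ the smallest singular value of this matrix and $V$ the potential, our contribution is the following:
\textit{On an explicit sub-level set of $V$, the function $\sigma^{2} - \mathrm{const}\cdot\sqrt{V}$ is nondecreasing along every solution.
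It is positive near a minimally and infinitesimally rigid target, so solutions starting there never lose rigidity and their error decays exponentially.}

Some ingredients are borrowed.
The chain \eqref{eq:Chain} below is the usual Polyak--{\L}ojasiewicz estimate.
The number $\sigma^{2}$ is a planar, unweighted version of the rigidity eigenvalue in \cite{Zelazo2013}.
Positivity of our function has the form of the Newton--Kantorovich hypothesis \cite{Ortega1968}, and the function is a relative of the potential in \cite{Oymak2018}, which adds a multiple of the distance from the initial point to the norm of the residual.
We are not aware of an earlier use of its monotonicity.
None of the cited results is used in the proof, which needs only calculus for Lipschitz functions of one variable and the basic existence and uniqueness theory of differential equations.

Section \ref{sec:Preliminaries} introduces $\sigma$, and Section \ref{sec:ProblemSetup} recalls the model.
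Section \ref{sec:grad} contains the proof and compares the statement with that of \cite{Chan2020}.
Two examples follow in Section \ref{sec:NumericalExample}, and closing comments in Section \ref{sec:Conclusions}.

\textit{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_{F}$ for the Frobenius norm.
The diagonal matrix with entries $w_{k}$ is $\mathbf{diag}(w_{k})$.
For symmetric matrices, $A \succeq B$ means that $A - B$ is positive semidefinite.

\section{PRELIMINARIES} \label{sec:Preliminaries}
\subsection{Graphs and frameworks}
Let $\mathcal{G} = (\mathcal{V}, \mathcal{E})$ be an undirected graph with $n \geq 2$ vertices and with edges numbered $k = 1, \dots, m$.
A \textit{configuration} $p \in \RN^{2n}$ stacks points $p_{1}, \dots, p_{n} \in \RN^{2}$, and $(\mathcal{G}, p)$ is a \textit{framework}.
The edge $k = \{i, j\}$ has length $d_{k} = \norm{p_{j} - p_{i}}$.
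Two configurations are \textit{congruent} if an isometry of the plane takes one to the other.

\subsection{Distance rigidity theory}
The \textit{rigidity matrix} $R(p) \in \RN^{m \times 2n}$ is the Jacobian of $p \mapsto \frac{1}{2}(d_{1}^{2}, \dots, d_{m}^{2})$.
Its row for $\{i, j\}$ contains $(p_{i} - p_{j})^{\top}$ in block $i$, $(p_{j} - p_{i})^{\top}$ in block $j$, and zeros elsewhere.
The framework is \textit{minimally and infinitesimally rigid} if $\mathbf{rank}\, R(p) = m = 2n - 3$.
In that case the \textit{rigidity margin}
\begin{equation} \label{eq:Sigma}
    \sigma(p) \coloneqq \min_{y \in \RN^{m}, \, \norm{y} = 1} \norm{R(p)^{\top} y}
\end{equation}
is positive.

\vspace{0.5\baselineskip}
\begin{lemma} \label{lem:Margin}
    The function $\sigma$ is invariant under congruence and is Lipschitz on all of $\RN^{2n}$ with constant $L \coloneqq \sqrt{2n}$.
\end{lemma}

\vspace{0.5\baselineskip}
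\begin{proof}
    An isometry multiplies each block of $R(p)^{\top} y$ by an orthogonal matrix, which gives the invariance.
    Moreover, $R$ is linear and
    $\norm{R(x)}_{F}^{2} \leq 2 \sum_{i < j} \norm{x_{j} - x_{i}}^{2} \leq 2n \norm{x}^{2}$.
    Hence \eqref{eq:Sigma} is a minimum of $L$-Lipschitz functions.
\end{proof}

\section{PROBLEM SETUP} \label{sec:ProblemSetup}
The model is that of \cite{Chan2020}.
Robot $i$ is a disk of radius $r > 0$ whose center obeys $\dot{p}_{i} = u_{i}$.
Neighboring disks are disjoint on the open set
\[
    \mathcal{P} \coloneqq \{ p \in \RN^{2n} \mid d_{k} > 2r \text{ for all } k \}.
\]
From one end of edge $k$, the disk at the other end subtends an angle $\theta_{k}$ with $\sin(\theta_{k}/2) = r / d_{k}$, so $\cos \theta_{k} = 1 - 2r^{2}/d_{k}^{2}$.

Fix a target $p^{\star} \in \mathcal{P}$ with angles $\theta_{k}^{\star}$.
The constants $c_{k} \coloneqq \cos \theta_{k}^{\star} - \frac{1}{2}$ and $f_{k} \coloneqq 1 - \cos \theta_{k}^{\star}$ are positive and sum to $\frac{1}{2}$.
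Put $c \coloneqq \min_{k} c_{k}$ and $f \coloneqq \min_{k} f_{k}$.
The errors are $e_{k} \coloneqq \cos \theta_{k} - \cos \theta_{k}^{\star} \in (-c_{k}, f_{k})$.
The potential and the closed loop are
\begin{equation} \label{eq:ClosedLoop}
    V = \frac{r}{2} \sum_{k=1}^{m} \Big( \frac{e_{k}}{e_{k} + c_{k}} \Big)^{2},
    \qquad
    \dot{p} = - \nabla_{p} V.
\end{equation}
This vector field is smooth on $\mathcal{P}$ and vanishes where $e = 0$.
Along its solutions, the chain rule gives the \textit{error dynamics}
\begin{equation} \label{eq:ErrorDynamics}
    \dot{e} = - F \, \nabla_{e} V, \qquad F = D R R^{\top} D,
\end{equation}
with $D = \mathbf{diag}(4r^{2}/d_{k}^{4})$.

\vspace{0.5\baselineskip}
\noindent
\textbf{Local Exponential Stability Problem:}
Let $(\mathcal{G}, p^{\star})$ be minimally and infinitesimally rigid.
Find $C, \gamma > 0$ such that every solution starting close enough to the target shape exists for all $t \geq 0$ and satisfies $\norm{e(t)} \leq C \norm{e(0)} \exp(-\gamma t)$.

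\section{ANALYSIS OF THE GRADIENT-BASED CONTROL} \label{sec:grad}
\subsection{The angle-based potential function}
Since $e_{k} + c_{k} = (d_{k}^{2} - 4r^{2}) / (2 d_{k}^{2})$, we have $V = \frac{r}{2} \norm{\xi}^{2}$ with
\begin{equation} \label{eq:Xi}
    \xi_{k} \coloneqq \frac{e_{k}}{e_{k} + c_{k}} = 2 f_{k} - \frac{8 r^{2} c_{k}}{d_{k}^{2} - 4r^{2}}.
\end{equation}
Throughout, let $0 < \beta < 2 r f^{2}$, and let $\Omega_{\beta}$ be the set of all $e \in \prod_{k} (-c_{k}, f_{k})$ with $V \leq \beta$.
We use the constants
\begin{equation} \label{eq:Constants}
    \rho \coloneqq \sqrt{\frac{2\beta}{r}}, \qquad
    \mu \coloneqq \frac{(2f - \rho)^{2}}{2r^{2}}, \qquad
    \kappa \coloneqq \frac{2L}{\mu}.
\end{equation}
On $\Omega_{\beta}$ we have $\norm{\xi} \leq \rho < 2f < 1$.
There, $e_{k} + c_{k} = c_{k} / (1 - \xi_{k})$ lies between $c/2$ and $1/2$, and so
\begin{equation} \label{eq:Norms}
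    c \norm{\xi} \leq 2 \norm{e} \leq \norm{\xi}.
\end{equation}

\subsection{The control law for the group of robots}
Differentiating \eqref{eq:Xi} with respect to $\frac{1}{2} d_{k}^{2}$ turns \eqref{eq:ClosedLoop} into
\begin{equation} \label{eq:Velocity}
    \dot{p} = - r R(p)^{\top} \mathbf{diag}(w_{k}) \, \xi,
    \qquad
    w_{k} = \frac{(2f_{k} - \xi_{k})^{2}}{4 r^{2} c_{k}}.
\end{equation}
As $c_{k} < \frac{1}{2}$, every $w_{k}$ is at least $\mu$ on $\Omega_{\beta}$.
By \eqref{eq:Sigma},
\begin{equation} \label{eq:Speed}
    \norm{\dot{p}} \geq r \mu \, \sigma(p) \norm{\xi} \qquad \text{whenever } e \in \Omega_{\beta}.
\end{equation}

\begin{lemma} \label{lem:Existence}
    If $p(0) \in \mathcal{P}$ and $e(0) \in \Omega_{\beta}$, then the solution exists for all $t \geq 0$, with $p(t) \in \mathcal{P}$ and $e(t) \in \Omega_{\beta}$.
\end{lemma}

\vspace{0.5\baselineskip}
\begin{proof}
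    Because $\dot{V} = - \norm{\dot{p}}^{2}$, the bound $\norm{\xi} \leq \rho$ persists.
    By \eqref{eq:Xi}, each $d_{k}$ then stays in a compact subinterval of $(2r, \infty)$, and by \eqref{eq:Velocity}, $\dot{p}$ is bounded.
    The solution can therefore neither approach the boundary of $\mathcal{P}$ nor escape in finite time.
\end{proof}

\subsection{Stability of the internal angle errors}
We now prove \cite[Theorem 1]{Chan2020}, with explicit constants.
Note that $\kappa \rho \to 0$ as $\beta \to 0$, so the condition on $\beta$ below can always be met.

\vspace{0.5\baselineskip}
\begin{theorem} \label{thm:Main}
    Let $(\mathcal{G}, p^{\star})$, with $p^{\star} \in \mathcal{P}$, be minimally and infinitesimally rigid.
    Put $\sigma_{\star} \coloneqq \sigma(p^{\star}) > 0$, and take $\beta \in (0, 2rf^{2})$ with $\kappa \rho \leq \sigma_{\star}^{2}/4$.
    Suppose that $p(0) \in \mathcal{P}$ lies within distance $\sigma_{\star}/(4L)$ of a configuration congruent to $p^{\star}$, and that $e(0) \in \Omega_{\beta}$.
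    Then, for all $t \geq 0$, the solution of \eqref{eq:ClosedLoop} stays in $\mathcal{P}$ and satisfies
    \begin{equation} \label{eq:Decay}
        \norm{e(t)} \leq c^{-1} \norm{e(0)} \exp(-\gamma t),
    \end{equation}
    where $\gamma = r \mu^{2} \sigma_{\star}^{2} / 4$.
    Thus $e = 0$ is locally exponentially stable for the error dynamics \eqref{eq:ErrorDynamics}.
\end{theorem}

\vspace{0.5\baselineskip}
\begin{proof}
    By Lemma \ref{lem:Existence}, the solution is defined and has $e(t) \in \Omega_{\beta}$ for all $t \geq 0$.
    Write $s = \norm{\xi}$ and $\sigma = \sigma(p(t))$.
    If $s$ vanishes at some time, then the solution is constant by uniqueness and \eqref{eq:Decay} is trivial.
    So assume $s > 0$.

    \textit{First}, $r s \dot{s} = \dot{V} = - \norm{\dot{p}}^{2}$.
    Applying \eqref{eq:Speed} twice gives
    \begin{equation} \label{eq:Chain}
        \dot{s} \leq - \mu \sigma \norm{\dot{p}} \leq - r \mu^{2} \sigma^{2} s.
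    \end{equation}

    \textit{Next}, by Lemma \ref{lem:Margin}, $\sigma$ is locally Lipschitz in $t$, with $|\dot{\sigma}| \leq L \norm{\dot{p}}$ almost everywhere.
    With the first inequality of \eqref{eq:Chain}, this yields, almost everywhere,
    \[
        \frac{\mathrm{d}}{\mathrm{d}t} \sigma^{2} \geq - 2 L \sigma \norm{\dot{p}} \geq \kappa \dot{s}.
    \]
    On integrating, we find that
    \begin{equation} \label{eq:Monotone}
        K \coloneqq \sigma^{2} - \kappa s \quad \text{is nondecreasing.}
    \end{equation}

    \textit{Finally}, Lemma \ref{lem:Margin} gives $\sigma(p(0)) \geq \frac{3}{4} \sigma_{\star}$.
    Hence, at all times,
    \[
        \sigma^{2} \geq K(t) \geq K(0) \geq \tfrac{9}{16} \sigma_{\star}^{2} - \kappa \rho \geq \tfrac{1}{4} \sigma_{\star}^{2}.
    \]
    Now \eqref{eq:Chain} gives $\dot{s} \leq - \gamma s$, so $s(t) \leq s(0) \exp(-\gamma t)$, and \eqref{eq:Norms} turns this into \eqref{eq:Decay}.
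\end{proof}

\vspace{0.5\baselineskip}
The next two remarks are not part of the proof.
They confirm that nothing is lost relative to the formulation in \cite{Chan2020}.

\vspace{0.5\baselineskip}
\begin{remark} \label{rem:Sets}
    In \cite{Chan2020}, the sub-level set is taken inside a ball $\norm{e} \leq q$ with $q < \min\{c/2, f\}$, at a level $\beta < \min_{\norm{e} = q} V$.
    Choose $k$ with $f_{k} = f$, and evaluate $V$ at the vector whose only nonzero entry is $e_{k} = q$.
    This gives $\beta < \frac{r}{2} q^{2} / (q + c_{k})^{2} < 2 r f^{2}$.
    Hence Lemma \ref{lem:Existence}, \eqref{eq:Norms}, \eqref{eq:Chain}, and \eqref{eq:Monotone}, which need no other restriction on $\beta$, apply on all these sets.

    The proof in \cite{Chan2020} further takes the formation close to the target and $\beta$ so small that $F \succeq \lambda I$ throughout, for some $\lambda > 0$.
    Theorem \ref{thm:Main} replaces these two requirements by explicit ones.
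    Any other $\beta$ admitted there is covered as well.
    Indeed, the entries of $D$ are less than $1/(4r^{2})$, so $F \succeq \lambda I$ implies $\sigma^{2} \geq 16 r^{4} \lambda$.
    Then \eqref{eq:Chain} gives \eqref{eq:Decay} on that whole set, with $\gamma = 16 r^{5} \mu^{2} \lambda$.
\end{remark}

\vspace{0.5\baselineskip}
\begin{remark}
    In \cite{Chan2020}, $F$ is regarded as a smooth function of $e$ near the target, so that \eqref{eq:ErrorDynamics} is a system on a neighborhood of $0 \in \RN^{m}$.
    Theorem \ref{thm:Main} gives stability in this reading too.
    The Jacobian $DR$ of $p \mapsto e$ is surjective at $p^{\star}$, so every small error vector comes from some $p(0)$ near $p^{\star}$.
    The solution issuing from that error vector is $e(p(t))$, which obeys \eqref{eq:Decay}.
\end{remark}

\subsection{Equilibrium sets}
The equilibria of \eqref{eq:ClosedLoop} with $e = 0$ form the set $\mathcal{W}_{\text{c}}$ of correct shapes, whose members need not all be congruent to $p^{\star}$.
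By \eqref{eq:Speed}, any other equilibrium with $e \in \Omega_{\beta}$ has $\sigma = 0$, and hence $K < 0$.
As a by-product of \eqref{eq:Monotone}, the sign of $K$ gives a convergence test that involves only the initial configuration and the desired angles.

\vspace{0.5\baselineskip}
\begin{proposition}
    Let $0 < \beta < 2rf^{2}$, $p(0) \in \mathcal{P}$, $e(0) \in \Omega_{\beta}$, and $K(0) > 0$.
    Then \eqref{eq:Decay} holds with $\gamma = r \mu^{2} K(0)$, and $p(t)$ converges exponentially to a point of $\mathcal{W}_{\text{c}}$.
\end{proposition}

\vspace{0.5\baselineskip}
\begin{proof}
    We may again assume $s > 0$.
    By \eqref{eq:Monotone}, $\sigma^{2} \geq K(0)$, and \eqref{eq:Decay} follows as before.
    Integrating the first inequality of \eqref{eq:Chain} gives
    $\int_{t}^{\infty} \norm{\dot{p}} \, \mathrm{d}\tau \leq s(t) / (\mu \sqrt{K(0)})$.
    So $p(t)$ converges exponentially, and its limit has the desired edge lengths because $e(t) \to 0$.
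\end{proof}

\section{NUMERICAL EXAMPLES} \label{sec:NumericalExample}
\subsection{A rectangle of four robots}
The target simulated in \cite{Chan2020} has $r = 1$, sides $d_{12}^{\star} = d_{34}^{\star} = 3$ and $d_{13}^{\star} = d_{24}^{\star} = 4$, and diagonal $d_{14}^{\star} = 5$.
With the edges in this order,
\[
    R(p^{\star}) R(p^{\star})^{\top} =
    \begin{bmatrix}
        18 & 0 & 0 & 0 & 9 \\
        0 & 18 & 0 & 0 & 9 \\
        0 & 0 & 32 & 0 & 16 \\
        0 & 0 & 0 & 32 & 16 \\
        9 & 9 & 16 & 16 & 50
    \end{bmatrix}.
\]
After subtracting $9I$, the leading $4 \times 4$ block is positive definite and its Schur complement is $41 - 18 - \frac{512}{23} > 0$.
Thus $\sigma_{\star} > 3$.
Here $c = 5/18$, $f = 0.08$, and $L = \sqrt{8}$.
The choice $\rho = 0.004$ gives $\mu = 0.012168$ and $\kappa \rho < 1.9 < \sigma_{\star}^{2}/4$.
For every start within distance $0.26$ of the rectangle with $V \leq 8 \cdot 10^{-6}$, Theorem \ref{thm:Main} then guarantees, at unit gain,
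\[
    \norm{e(t)} \leq 3.6 \, \norm{e(0)} \exp(-3.3 \cdot 10^{-4} \, t).
\]
These constants are not optimized, and the initial configuration simulated in \cite{Chan2020} lies outside this region.

\subsection{A nearly flat triangle}
The extra restriction on $\beta$, made both here and in the proof in \cite{Chan2020}, cannot be dropped.
Take $r = 1$, $d_{12}^{\star} = d_{23}^{\star} = 3$, and $d_{13}^{\star} = 6 - \varepsilon$ with $\varepsilon > 0$ small.
Since $V \geq 2 \norm{e}^{2}$, the values $q = 1/20$ and $\beta = 1/400$ meet the conditions in the first sentence of Remark \ref{rem:Sets}.
Start the robots at $(0,0)$, $(3,0)$, and $(6,0)$.
As $\varepsilon \to 0$, the initial error tends to zero, so it eventually belongs to this sub-level set.
By \eqref{eq:Velocity}, however, the robots remain on a line.
The desired lengths satisfy the strict triangle inequalities, so $e(t)$ does not tend to zero.

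\section{CONCLUSIONS} \label{sec:Conclusions}
We have given a direct proof that the control law of \cite{Chan2020} makes the angle errors locally exponentially stable at a minimally and infinitesimally rigid target.
On $\Omega_{\beta}$, the squared rigidity margin can fall by at most $\kappa$ times the fall of $\norm{\xi}$.
A solution that starts with enough margin therefore keeps it, and this one fact yields both the rate and an explicit set of convergent initial conditions.

\end{document}
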